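# Closed-Loop Privacy: When Reacting to a Leak Is Itself a Leak

Claude

*Autonomous unpublished manuscript*

## Abstract

In performative privacy, users whose records are exposed by a release tend to leave. Each user's exposure depends on everyone's records, so the departures carry information too. We ask how accurate a platform can be when its release and the reactions to it must be private together. We first show that, in the model of Mukherjee, Cyffers and Chevaleyre, one Gaussian release and the next population size can reveal membership with probability tending to one. We then let exposure be measured with independent errors, and solve the problem over all mechanisms. For the mean of $N$ records in the unit ball of $\mathbb R^d$, the optimal squared error under a Kullback–Leibler budget $\rho$ is
$$(1+o(1))\sqrt{\frac{Jd}{2\rho N^3}}\qquad\text{as }\rho\to0,\ N\rho/d\to\infty,$$
where $J$ is the Fisher information of one user's reaction. The optimum is attained by giving the users random weights, and every data-independent additive noise loses a factor $\sqrt d$. We also find the optimal rate under $(\epsilon,\delta)$-differential privacy, and show that pure differential privacy forces error $\Omega(1/N)$, as if there were no trusted curator.

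## 1 Introduction

Mukherjee, Cyffers and Chevaleyre (2026), hereafter MCC, study a platform that repeatedly publishes a noisy mean. After each release, a membership inference audit decides which records have leaked. Flagged users may leave, and the others may recruit. Noise retains users, so differential privacy (DP; Dwork et al., 2006) can improve long-term accuracy.

This loop has a second output, namely the behavior of the users. The audit compares the release with what the actual dataset should have produced, so its verdicts depend on the realized noise. Yet the secrecy of that noise is what makes the release private. A single reaction says little about it, but there are $N$ reactions, and they all concern the same noise vector.

We therefore ask: **is the closed loop private, and what is the least error at which it can be made so?** For a scalar mean, the squared error caused by privacy is of order $N^{-2}$ with a trusted curator and $N^{-1}$ without one. The closed loop turns out to have its own rate, $N^{-3/2}$. Our contributions are as follows.

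- With the exact audit of MCC, we show that the population size alone undoes the Gaussian noise, at the noise scale that suffices for growth (Section 3).
- With an imperfect audit, we determine the minimax error over all mechanisms, including its constant in the high-privacy regime, and give an optimal mechanism (Section 4).
- We prove matching bounds under $(\epsilon,\delta)$-DP, and show that pure DP falls back to the local rate in $N$ (Section 5).

## 2 Related work

**Privacy and participation.** MCC bring performative prediction (Perdomo et al., 2020) to privacy. They measure the leakage of each release, and do not analyze what the reactions reveal. In earlier models of endogenous participation, users respond to a guarantee stated in advance (Ghosh and Ligett, 2013; Bassily et al., 2026). Such responses do not depend on the realized noise.

**Disclosing privacy losses.** Kenthapadi et al. (2005) observed that an auditor's decisions can leak data. The closest work to ours is Redberg and Wang (2021), whose ex-post per-instance loss is the absolute value of the MCC leakage. Their Example 4 shows that revealing this number exactly breaks the Gaussian mechanism, and they design privatized reports to replace it. Reports computed from public outputs and the user's own record cost the other users nothing (Yu et al., 2022). We study noisy, three-valued reactions to the true loss, and optimize the mechanism itself. We know of no earlier lower bound for this problem beyond those for the release alone (Bun et al., 2014).

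**Techniques.** Our lower bound is a covariance inequality of the type of Weinstein and Weiss (1988). Its second moment is computed by a leave-one-out device that Chatterjee (2007) used for Ising models. Local lower bounds use the independence of the records given the transcript (Beimel et al., 2008; Chan et al., 2012), whereas we bound how dependent they can be. Covariance-shaped noise has been used to adapt to anisotropic data (Brown et al., 2021; Aumüller et al., 2023; Dagan et al., 2024). Here, data-dependent noise is necessary even for worst-case Euclidean error on the ball.

## 3 The head count under an exact audit

We begin with one round of MCC's Algorithm 1, ignoring clipping as in their Section 4.3. The platform publishes $o=\bar z+\gamma g/\sqrt N$, where $\bar z$ is the mean of the records and $g\sim\mathcal N(0,I_d)$. The leakage of user $j$ is the log-likelihood ratio of $o$ with and without $z_j$, with the noise covariance held fixed:
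$$\Lambda_j=\langle u_j,g\rangle+\tfrac12\|u_j\|^2,\qquad u_j=\frac{\sqrt N\,(z_j-\bar z)}{(N-1)\gamma}.\tag{1}$$
Fix $\tau>0$ and $q,r\in(0,1)$. A user with $\Lambda_j>\tau$ is flagged and leaves with probability $q$. An unflagged user recruits with probability $r$. Let $N^+$ be the resulting population size.

The noise level that MCC prove sufficient for growth scales as $\gamma=s/\sqrt N$ with $s$ constant. The release is then Gaussian-DP for user $j$ with parameter $\|u_j\|\approx\|z_j-\bar z\|/s$, which is small when $s$ is large.

**Theorem 1 (The head count reveals membership).** *Fix $d$, and fix any $s>0$ such that $2\tau s^2$ is not the median of $\chi^2_d$. Let $\gamma=s/\sqrt N$, and let $z_1,z_2,\dots$ be i.i.d. $\mathcal N(\mu,I_d)$. For almost every such sequence, the total variation distance between the laws of $(o,N^+)$ with and without $z_1$ tends to $1$ as $N\to\infty$.*

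The proof is in Appendix A. It shows that $N^+/N$ converges to a nonconstant function of $g$, so the effect of the shared noise does not average out. The two hypotheses explain $o$ by different noise vectors, and the head count tells which is right. As a consequence, an audit that also looked at $N^+$ would flag a fraction $1-o(1)$ of the users.

## 4 Mean estimation in the closed loop

### 4.1 Setting

Theorem 1 concerns one mechanism and a perfect audit, which MCC adopt as an idealization. We now allow any mechanism, and let the audit make errors.

Let $\mathbb B$ be the unit ball of $\mathbb R^d$. A dataset is a vector $Z\in(\mathbb B\cup\{\bot\})^N$, where $\bot$ marks a withheld record. Write $Z^{-i}$ for $Z$ with record $i$ withheld. We call $Z$ and $Z^{-i}$ *neighbors*, in either order.

A mechanism assigns to each dataset a law $P_Z$ on an arbitrary output space, and attaches an estimate $\hat\mu(o)\in\mathbb R^d$ to each output. Its error and the leakage of user $j$ are
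$$\mathcal E=\sup_{Z\in\mathbb B^N}\mathbb E\|\hat\mu(o)-\bar z\|^2,\qquad \Lambda_j(Z)=\ln\frac{p_Z(o)}{p_{Z^{-j}}(o)}\in[-\infty,\infty].$$
Here $p_Z$ is a density and $0/0=1$. We compare only finitely many datasets at a time, so a common dominating measure exists. A withheld record has leakage $0$.

Given $o$, users are flagged independently, user $j$ with probability $\phi(\Lambda_j(Z))$. They then react as in Section 3. At leakage $a$, the reaction $A_j\in\{-1,0,1\}$ (leave, stay, recruit) thus has the law $Q_a$ given by
$$Q_a(-1)=q\phi(a),\qquad Q_a(1)=r(1-\phi(a)).$$

**Assumption 1.** *The function $\phi:\mathbb R\to(0,1)$ is $C^2$, $\phi'>0$, and $\ln\frac{\phi}{1-\phi}$ is Lipschitz. We extend $\phi$ to $\pm\infty$ by its limits.*

For example, an audit that measures $\Lambda_j$ with logistic error of scale $b$ and compares it with $\tau$ has $\phi(a)=1/(1+e^{(\tau-a)/b})$. The exact audit is the limit $b\to0$. The Fisher information of $Q_a$ at $a=0$ is
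$$J=\phi'(0)^2I(\phi(0)),\qquad I(\theta)=\frac q\theta+\frac r{1-\theta}+\frac{(r-q)^2}{1-q\theta-r(1-\theta)}.$$
Throughout, $c$ and $C$ denote positive constants that depend only on $(\phi,q,r)$ and may change from line to line.

Let $T_Z$ be the law of the transcript $(o,A_1,\dots,A_N)$.

**Definition (Closed-loop privacy).** *A mechanism is closed-loop $\rho$-private if $\mathrm{KL}(T_Z\|T_{Z'})\le\rho$ for all neighbors $Z,Z'$. It is closed-loop $(\epsilon,\delta)$-DP if $T_Z(E)\le e^\epsilon T_{Z'}(E)+\delta$ for all neighbors and all events $E$.*

The first condition bounds the expected MCC leakage, computed on the whole transcript. It is implied by $\rho$-zero-concentrated DP of the transcript (Bun and Steinke, 2016). In the MCC model, records are redrawn each round, so later rounds depend on the current records only through $N^+=N+\sum_jA_j$. Closed-loop privacy of a round therefore protects its records against an observer of the entire trajectory.

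### 4.2 General lower bound

Set
$$m=\sqrt{\frac{2\rho N}{Jd}}.$$

**Theorem 2 (Lower bound for every mechanism).** *Under Assumption 1, for all $N$, $d$ and $\rho$, every closed-loop $\rho$-private mechanism satisfies*
$$\mathcal E\ge\frac{1-C\sqrt\rho}{N(1+m)}.$$

The proofs for this section are in Appendix B. The idea is that an accurate release nearly fixes the sum of the records, so the records are negatively dependent given the release. This dependence forces the leakage of user $j$ to change when record $i$ is withheld. Each such change makes $A_j$ a weak test for the membership of $i$, and the weak tests add up.

**Remark 1 (What the attacker must see).** The lower bounds in Theorems 2 and 4 never use the target's own reaction. They therefore hold under joint privacy in the sense of Kearns et al. (2014). For a permutation-invariant mechanism, users with equal records have equal leakage. It then suffices to see $o$ and the counts of the other users by record value and reaction, since these are sufficient statistics.

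### 4.3 The additive noise case

**Corollary 1.** *Suppose a closed-loop $\rho$-private mechanism has $\hat\mu=\bar z+\zeta$ on $\mathbb B^N$, where the law of $\zeta$ does not depend on the data. Then*
$$\mathcal E\ge\frac{(1-C\sqrt\rho)\,d}{N(1+m\sqrt d)}.$$

For the Gaussian mechanism of MCC and a fixed small $\rho$, this requires $\gamma=\Omega(N^{-1/4})$, far above the scale $N^{-1/2}$ of Section 3.

The obstacle is a dataset of aligned records. If noise $\mathcal N(0,\lambda I_d)$ is added to the sum, withholding $z_i$ changes $\Lambda_j$ by $\langle z_i,z_j\rangle/\lambda$. The reactions then cost about $\frac J2\sum_j\langle z_i,z_j\rangle^2/\lambda^2$, which can reach $JN/(2\lambda^2)$. Extra noise is needed only in crowded directions, but data-independent noise has to pay for it in all directions.

### 4.4 The reweighted Gaussian mechanism

Random weights put noise in the crowded directions without estimating them. Treat withheld records as $0$, and publish
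$$\hat\mu=o=\frac1N\Big(\sum_{j=1}^Nv_jz_j+\sqrt\lambda\,g\Big),\qquad v_j\sim\mathcal N(1,\nu),\quad g\sim\mathcal N(0,I_d),\tag{2}$$
with all draws independent and secret. The estimate is unbiased, and $\mathcal E\le(\lambda d+\nu N)/N^2$. For a given dataset $Z$, define
$$\Gamma=\lambda I_d+\nu\sum_lz_lz_l^\top,\qquad K_{ij}=z_i^\top\Gamma^{-1}z_j,\qquad \xi_j=z_j^\top\Gamma^{-1}\Big(No-\sum_lz_l\Big).$$

**Lemma 1 (Leakage and interaction).** *Let $0<\nu\le1$ and $h=1/\lambda\le1/4$. Then*
$$\Lambda_j(Z)=\frac12\ln(1-\nu K_{jj})+\frac{2\xi_j+\nu\xi_j^2+K_{jj}}{2(1-\nu K_{jj})}.\tag{3}$$
*For $j\ne i$, the interaction $D_{ij}=\Lambda_j(Z)-\Lambda_j(Z^{-i})$ satisfies*
$$|D_{ij}|\le(1+Ch)(1+|\xi_i|+|\xi_j|)^2|K_{ij}|,\qquad\text{and}\qquad\sum_jK_{ij}^2\le\frac1{4\lambda\nu}.\tag{4}$$

The last bound holds however many records are aligned. The reactions therefore cost about $J/(8\lambda\nu)$ at worst. Balancing $\lambda d=\nu N$ then meets the lower bound, constant included.

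**Theorem 3 (Exact minimax error).** *Under Assumption 1, let $\rho\le c$ and $m\ge1/c$. The infimum of $\mathcal E$ over closed-loop $\rho$-private mechanisms is*
$$\mathcal E^*=\Big(1+O\big(\sqrt\rho+1/m\big)\Big)\sqrt{\frac{Jd}{2\rho N^3}}.$$
*This error is achieved by (2) with $\nu=(1+O(\sqrt\rho+1/m))/(2m)$ and $\lambda=\nu N/d$.*

**Remark 2 (A geometric mean).** If reactions are ignored, Gaussian noise achieves error $d/(2\rho N^2)$. The worst-case sampling error of $\bar z$ is $1/N$. The closed-loop error is $\sqrt J$ times the geometric mean of these two. For estimating a population mean, the overhead of (2) is thus $o(1/N)$ once $N\gg d/\rho$. By Corollary 1, additive noise needs $N\gg d^2/\rho$.

## 5 Approximate and pure differential privacy

The same mechanism is rate-optimal for the standard definition, including the dependence on $\delta$. The proofs are in Appendix C.

**Theorem 4.** *Under Assumption 1, let $0<\epsilon\le c$, $0\le\delta\le(\epsilon/N)^2$ and $L=\ln(1/\delta)\in(0,\infty]$.*

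*(a) Every closed-loop $(\epsilon,\delta)$-DP mechanism satisfies*
$$\mathcal E\ge c\min\Big\{\frac1N,\ \frac{\sqrt{dL}}{\epsilon N^{3/2}}\Big\}.$$

*(b) If $N\ge dL/\epsilon^2$, then (2) with suitable parameters is closed-loop $(\epsilon,\delta)$-DP and has $\mathcal E\le C\sqrt{dL}/(\epsilon N^{3/2})$.*

**Corollary 2 (Pure DP has the local rate).** *For $d=1$ and fixed $\epsilon\le c$, the optimal error under closed-loop $(\epsilon,0)$-DP is $\Theta(1/N)$. Randomized response attains this rate.*

Without reactions, the Laplace mechanism answers this query with error $O(N^{-2})$ under pure DP. With reactions, a single scalar mean separates pure from approximate DP by a polynomial factor.

## 6 Discussion and future work

When users react to their realized leakage, the privacy of one record depends on how much it moves the leakage of the others. Every accurate mechanism has such interactions, and their optimal control gives the rate $N^{-3/2}$.

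Two features of the audit matter. First, the bounds for all mechanisms use $\phi'(0)>0$, and their constants are not uniform as the audit becomes exact. Under the exact audit, a pure $\tau$-DP mechanism escapes by never flagging anyone, which switches the feedback off. Second, the audit errors are independent across users. A platform that controls the audit can instead privatize it, as Redberg and Wang do, so that users respond to a shared private report.

We leave open the exact constant at a fixed $\rho$, the minimax error under the exact audit in high dimension, and the extension to regression.

# Appendix

## A Proofs from Section 3

**Proof of Theorem 1.** Let $U\sim\mathcal N(0,I_d/s^2)$ have density $\psi$, and put
$$F(g)=\Pr\big(\langle U,g\rangle+\tfrac12\|U\|^2>\tau\big),\qquad G(g)=1+r-(q+r)F(g).$$

*The function $F$ separates translates.* The unflagged values of $U$ form the ball with center $-g$ and radius $R(g)=\sqrt{\|g\|^2+2\tau}$. Hence
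$$1-F(g)=\int_{\|v\|\le1}R(g)^d\,\psi(R(g)v-g)\,dv,$$
which is real analytic because $\tau>0$. By rotation invariance, $F(g)\to1/2$ as $\|g\|\to\infty$. Also $F(0)=\Pr(\chi_d^2>2\tau s^2)\ne1/2$. So $F$ has no nonzero period. For each $u\ne0$, the analytic function $F(\cdot+u)-F(\cdot)$ is therefore nonzero almost everywhere.

*The head count measures $F$.* For almost every data sequence, $u_1\to u=(z_1-\mu)/s\neq0$, and the empirical law of $(u_j)_{j\le N}$ converges weakly to that of $U$. The same convergence holds for the vectors that replace $u_j$ in (1) when $z_1$ is removed. Spheres are null sets, so under either hypothesis the flagged fraction at realized noise $g$ tends to $F(g)$. Given $g$, the reactions are independent and bounded. Thus $N^+/N\to G(g)$ in probability.

*The test.* Let $\hat g=N(o-\bar z)/s$. The realized noise is $\hat g$ if $z_1$ is present, and $\hat g+u_1$ if it is absent. Declare it present when $N^+/N$ is closer to $G(\hat g)$ than to $G(\hat g+u_1)$. By the two previous steps and the continuity of $G$, the conditional error probability tends to $0$ for almost every noise vector, under either hypothesis. Dominated convergence finishes the proof. ∎

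For the consequence stated after the theorem, let $E$ be the event that the test declares $z_1$ present. Under presence, the log-likelihood ratio of $(o,N^+)$ is at most $\tau$ with probability at most $\Pr_{\rm in}(E^c)+e^\tau\Pr_{\rm out}(E)\to0$. Averaging over the data and using exchangeability, the expected fraction of users below the threshold tends to $0$.

## B Proofs from Section 4

### B.1 Properties of the reactions

Write $k(a,b)=\mathrm{KL}(Q_a\|Q_b)$, and let $[a]$ be the projection of $a$ onto $[-1,1]$. The chain rule gives
$$\mathrm{KL}(T_Z\|T_{Z'})=\mathrm{KL}(P_Z\|P_{Z'})+\sum_j\mathbb E_{o\sim P_Z}\,k\big(\Lambda_j(Z),\Lambda_j(Z')\big).\tag{5}$$

**Lemma 2.** *For real $a,b$:*

*(a) $\max_A|\ln Q_a(A)-\ln Q_b(A)|\le C|a-b|$ and $k(a,b)\le C(a-b)^2$;*

*(b) $k(a,b)\le\frac J2(a-b)^2(1+C|a|+C|b|)$.*

*For $a,b\in[-\infty,\infty]$:*

*(c) $|[a]-[b]|\le(1+C|[a]|+C|[b]|)\sqrt{2k(a,b)/J}$;*

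*(d) $|[a]-[b]|\le C|\phi(a)-\phi(b)|$.*

**Proof.** By Assumption 1, $\ln\phi$ and $\ln(1-\phi)$ are Lipschitz. Each $Q_a(A)$ is a nonnegative combination of $\phi(a)$ and $1-\phi(a)$, which gives the first part of (a). The second part follows from Hoeffding's lemma applied to $X=\ln(Q_b/Q_a)$ under $Q_a$, since $\mathbb Ee^X=1$.

The law $Q_a$ is affine in $\phi(a)$. For $a,b\in[-1,1]$, Taylor's formula in this variable and the mean value theorem give
$$k(a,b)=\tfrac12I(\phi(a_1))\,\phi'(a_2)^2\,(a-b)^2$$
for some $a_1,a_2$ between $a$ and $b$. Both $I\circ\phi$ and $\phi'$ are positive and Lipschitz on $[-1,1]$. This proves (b) and (c) on $[-1,1]^2$.

Outside this square, (b) follows from (a). For (c), we may assume $[a]\ne[b]$. Then $Q_a,Q_{[a]},Q_{[b]},Q_b$ lie in this order on a segment, so convexity of KL in each argument gives $k(a,b)\ge k([a],[b])$. Finally, (d) follows from monotonicity and $\min_{[-1,1]}\phi'>0$. ∎

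### B.2 Accuracy forces interaction

Split the users into $d$ blocks of size at most $\lceil N/d\rceil$. Let $l(j)$ be the block of user $j$. Write $j\sim i$ when $j\ne i$ and $l(j)=l(i)$; for each $i$ there are at most $N/d$ such $j$.

Draw $x\in\{\pm1\}^N$ uniformly, and let $Z$ have records $z_j=x_je_{l(j)}$. In this subsection, $\mathbb E$ averages over $x$ and $o\sim P_Z$, while $\mathbb E^{-i}$ averages over $x$ and $o\sim P_{Z^{-i}}$. A superscript $j$ flips the sign of record $j$. Put
$$t_j(Z)=[\Lambda_j(Z)],\qquad \Delta_{ij}(Z)=|t_j(Z)-t_j(Z^{-i})|,$$
$$\alpha_{ij}=|t_i(Z)|+|t_j(Z)|+|t_j(Z^{-i})|+|t_j(Z^j)|+|t_j(Z^{j,-i})|\le5.$$

**Lemma 3.** *Suppose $\|\sqrt{p_Y}-\sqrt{p_{Y'}}\|_2\le\eta$ for all neighbors $Y,Y'$. Then $\mathbb E\alpha_{ij}^2\le C\eta^2$. Moreover, there are random variables $\Delta'_{ij}\ge0$ with*
$$\mathbb E(\Delta'_{ij})^p\le e^3\big(\mathbb E\,\Delta_{ij}(Z)^p+\mathbb E^{-i}\Delta_{ij}(Z)^p\big),\qquad p=1,2,\tag{6}$$
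*such that*
$$\mathcal E\ge\frac{1-C\eta}{N(1+\mathcal I)},\qquad \mathcal I=\max_i\sum_{j\sim i}\mathbb E\big[(1+C\alpha_{ij})\Delta_{ij}(Z)+C\alpha_{ij}\Delta'_{ij}\big].$$

**Proof.** We may assume $\mathcal E<\infty$ and $C\eta<1$.

*Step 1: clipped leakages are small.* Since $|[a]|\le3|1-e^{-a/2}|$, every dataset $Y$ satisfies $\|t_j(Y)\sqrt{p_Y}\|_2\le3\eta$. If $Y$ is within three neighbor steps of $Z$, then $\|\sqrt{p_Z}-\sqrt{p_Y}\|_2\le3\eta$. As $|t_j|\le1$, we get $\|t_j(Y)\sqrt{p_Z}\|_2\le6\eta$. This covers all five terms of $\alpha_{ij}$.

*Step 2: a score with conditional mean zero.* On $[-1,1]^2$, let $f(t,t')=e^{-t}(1-t^2)(1-t'^2)$. Define
$$w_j(Z)=x_j\,f\big(t_j(Z),t_j(Z^j)\big),$$
and define $w_j(Z^{-i})$ by the same formula for $i\ne j$. We claim that
$$p_Z\,w_j(Z)=x_j\,p_{Z^{-j}}\,\big(1-t_j(Z)^2\big)\big(1-t_j(Z^j)^2\big).$$
If $|t_j(Z)|=1$, both sides vanish. Otherwise $p_Ze^{-t_j(Z)}=p_{Z^{-j}}$, which proves the claim. The right side changes sign when $x_j$ is flipped. Hence
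$$\mathbb E[w_j(Z)H]=0\quad\text{for every integrable function $H$ of }\big(o,(x_i)_{i\ne j}\big).\tag{7}$$

*Step 3: the covariance inequality.* Let $W=\sum_jw_j(Z)e_{l(j)}$. The function $f$ is Lipschitz and $f(0,0)=1$. By (7) and Step 1,
$$\mathbb E\langle N(\bar z-\hat\mu),W\rangle=\sum_j\mathbb E[x_jw_j(Z)]\ge N(1-C\eta).$$
Cauchy–Schwarz gives $\mathcal E\ge(1-C\eta)^2/\mathbb E\|W\|^2$. Step 1 also gives $\mathbb Ew_i(Z)^2\le1+C\eta$. Since $w_j(Z^{-i})$ does not depend on $x_i$, another use of (7) yields
$$\mathbb E\|W\|^2\le N(1+C\eta)+\sum_i\sum_{j\sim i}\mathbb E X_{ij},\qquad X_{ij}=w_i(Z)\big(w_j(Z)-w_j(Z^{-i})\big).$$

*Step 4: the cross terms.* The function $f$ is smooth and $\nabla f(0,0)=(-1,0)$. On the segment between the two arguments of $f$ in $w_j(Z)-w_j(Z^{-i})$, we therefore have $|\partial_1f|\le1+C\alpha_{ij}$ and $|\partial_2f|\le C\alpha_{ij}$. Also $|w_i(Z)|\le1+C\alpha_{ij}$. Thus
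$$|X_{ij}|\le(1+C\alpha_{ij})\Delta_{ij}(Z)+C\alpha_{ij}\Delta'_{ij},\qquad\Delta'_{ij}=\Delta_{ij}(Z^j)\,\mathbf 1\{X_{ij}\ne0\}.$$
So $\mathbb E\|W\|^2\le N(1+C\eta+\mathcal I)$, which gives the bound on $\mathcal E$.

*Step 5: change of measure.* Suppose $X_{ij}\neq0$. If $w_j(Z)\ne0$, then
$$p_Z\le e\,p_{Z^{-j}}\le e^2p_{Z^j}.$$
Otherwise both $w_i(Z)$ and $w_j(Z^{-i})$ are nonzero, and
$$p_Z\le e\,p_{Z^{-i}}\le e^2p_{Z^{-i,-j}}\le e^3p_{Z^{j,-i}}.$$
In both cases $p_Z\le e^3(p_{Z^j}+p_{Z^{j,-i}})$. Since $Z^j$ has the same law as $Z$, this proves (6). ∎

**Proof of Theorem 2.** We may assume $\rho\le1$. KL divergence dominates $\|\sqrt p-\sqrt{p'}\|_2^2$, so Lemma 3 applies with $\eta=\sqrt\rho$. Fix $i$, and let $k_j=k(\Lambda_j(Z),\Lambda_j(Z^{-i}))$. By (5), $\sum_{j\sim i}\mathbb Ek_j\le\rho$. Lemma 2(c) and Cauchy–Schwarz give
$$\sum_{j\sim i}\mathbb E\big[(1+C\alpha_{ij})\Delta_{ij}(Z)\big]\le\Big(\sum_{j\sim i}\mathbb E(1+C\alpha_{ij})^2\Big)^{1/2}\sqrt{\frac{2\rho}J}\le(1+C\sqrt\rho)\,m.$$
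Using (5) in both directions, together with Lemma 2(c) and (6), we get $\sum_{j\sim i}\mathbb E(\Delta'_{ij})^2\le C\rho$. Hence
$$\sum_{j\sim i}\mathbb E[\alpha_{ij}\Delta'_{ij}]\le\sqrt{C\rho N/d}\,\sqrt{C\rho}\le C\sqrt\rho\,m.$$
So $\mathcal I\le(1+C\sqrt\rho)m$, and the theorem follows. ∎

**Proof of Corollary 1.** Restrict the records to the $l$-th coordinate axis. Keep the whole output, and use $\hat\mu_l$ as the estimate. This is a closed-loop $\rho$-private mechanism in dimension one, with error $\mathbb E\zeta_l^2$. Theorem 2 bounds this error below by $(1-C\sqrt\rho)/(N(1+m\sqrt d))$. Sum over $l$. ∎

### B.3 Results for the reweighted mechanism

**Proof of Lemma 1.** Under $Z$, the weights given $o$ are jointly Gaussian, with means $1+\nu\xi_j$ and covariances $\nu\mathbf 1_{i=j}-\nu^2K_{ij}$. Note that $|K_{ij}|\le h$.

Withholding a set $B$ of records is the same as conditioning on $v_B=0$. Bayes' rule for densities gives the Savage–Dickey ratio (Dickey, 1971)
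$$\frac{p_{Z^{-B}}(o)}{p_Z(o)}=\frac{p(v_B=0\mid o)}{p(v_B=0)}.$$
Taking $B=\{j\}$ gives (3). Since the weights are independent a priori, the sets $\{i\}$, $\{j\}$ and $\{i,j\}$ give
$$D_{ij}=\ln\frac{p(v_i=0,v_j=0\mid o)}{p(v_i=0\mid o)\,p(v_j=0\mid o)}=-\frac12\ln(1-\omega^2)+\frac{2\omega y_iy_j-\omega^2(y_i^2+y_j^2)}{2(1-\omega^2)},$$
where
$$\omega=\frac{-\nu K_{ij}}{\sqrt{(1-\nu K_{ii})(1-\nu K_{jj})}},\qquad y_j=\frac{1+\nu\xi_j}{\sqrt{\nu(1-\nu K_{jj})}}.$$
We have $|\omega|\le\nu|K_{ij}|/(1-h)\le4h/3\le1/3$. With $M=1+|\xi_i|+|\xi_j|$, both $y_i^2$ and $y_j^2$ are at most $M^2/(\nu(1-h))$. Therefore
$$|D_{ij}|\le\omega^2+\frac{|\omega|M^2}{(1-|\omega|)\,\nu(1-h)}\le(1+Ch)M^2|K_{ij}|.$$
Finally, $S=\sum_jz_jz_j^\top$ commutes with $\Gamma=\lambda I_d+\nu S$, so
$$\sum_jK_{ij}^2=z_i^\top\Gamma^{-1}S\,\Gamma^{-1}z_i\le\max_{t\ge0}\frac t{(\lambda+\nu t)^2}=\frac1{4\lambda\nu}.\qquad∎$$

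We record one more fact. Under $P_Z$, we have $\xi_j\sim\mathcal N(0,K_{jj})$. Under $P_{Z^{-i}}$, the same function of $o$ has law $\mathcal N(-K_{ij},K_{jj}-\nu K_{ij}^2)$. Thus, under either law,
$$\xi_j\text{ is Gaussian},\qquad|\mathbb E\xi_j|\le h,\qquad\operatorname{Var}\xi_j\le h.\tag{8}$$

**Proof of Theorem 3.** The lower bound follows from Theorem 2. For the upper bound, we estimate (5) for the pair $Z,Z^{-i}$, in either order.

By (3) and (8), the release contributes $|\mathbb E\Lambda_i(Z)|\le Ch$. Since $\Lambda_i(Z^{-i})=0$, Lemma 2(a) bounds the term $j=i$ by $C\,\mathbb E\Lambda_i(Z)^2\le Ch$.

For $j\ne i$, put $\alpha=h+|\xi_i|+|\xi_j|$. By (3) and (4), both $|\Lambda_j(Z)|$ and $|\Lambda_j(Z^{-i})|$ are at most $C(\alpha+\alpha^2)$. Lemma 2(b), (4) and (8) bound the $j$-th term by
$$\tfrac J2K_{ij}^2\,\mathbb E(1+C\alpha+C\alpha^6)\le\tfrac J2K_{ij}^2(1+C\sqrt h).$$
Summing with (4), all neighbors satisfy
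$$\mathrm{KL}(T_Z\|T_{Z'})\le Ch+(1+C\sqrt h)\frac J{8\lambda\nu}.\tag{9}$$

Let $\kappa=\sqrt\rho+1/m$ and $\theta=1+C_1\kappa$. Choose $\nu=\theta/(2m)$ and $\lambda=\nu N/d$. Then
$$\frac J{8\lambda\nu}=\frac\rho{\theta^2},\qquad h=\frac{4\rho}{\theta Jm}.$$
Given $C_1$, a small enough $c$ ensures $\theta\le2$, $\nu\le1$ and $h\le1/4$. The right side of (9) is then at most $\rho(C\kappa+\theta^{-2})\le\rho(1+C\kappa-C_1\kappa/2)$, with $C$ independent of $C_1$. This is at most $\rho$ for $C_1=2C$. The error is at most $2\nu/N=\theta/(Nm)$, and $1/(Nm)=\sqrt{Jd/(2\rho N^3)}$. ∎

## C Proofs from Section 5

**Lemma 4.** *Under the hypotheses of Theorem 4(a), for all neighbors $Z,Z'$ and every set $B$ of $n\ge1$ users,*
$$\mathbb E_{o\sim P_Z}\sum_{j\in B}|t_j(Z)-t_j(Z')|\le C\epsilon\big(1+\sqrt{n/L}\big).$$

**Proof.** We convert the reactions into biased signs, and treat large and small biases separately, in the spirit of Montgomery-Smith (1990). Write $\mathbb E$ and $\mathbb E'$ for expectations under $Z$ and $Z'$.

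Let $\pi_j=q\phi(\Lambda_j(Z))$ and $\pi'_j=q\phi(\Lambda_j(Z'))$. For the fixed pair $Z,Z'$, these are known functions of $o$. Post-process the transcript by drawing independent signs $\sigma_j$, $j\in B$, with conditional means
$$\tfrac12\operatorname{sgn}(\pi_j-\pi'_j)\,\big(\mathbf 1\{A_j=-1\}-\pi'_j\big).$$
Given $o$, the signs are independent. Under $Z'$ they are uniform. Under $Z$ they have means $\beta_j=|\pi_j-\pi_j'|/2\in[0,1/2]$. The two laws of $(o,\sigma)$ satisfy the $(\epsilon,\delta)$ inequalities. By Lemma 2(d), it suffices to bound $\mathbb E\sum_j\beta_j$.

*Large biases.* Let $Y=\sum_j\ln(1+\beta_j\sigma_j)\in[-n,n]$. Since $\mathbb E'e^Y=1$, we have $\mathbb E'Y_+\le1$, and Jensen's inequality gives $\mathbb E'Y_+\le\mathbb E'Y_-$. Integrating the privacy inequalities over the level sets of $Y$,
$$\mathbb EY\le e^\epsilon\,\mathbb E'Y_+-e^{-\epsilon}\,\mathbb E'Y_-+2n\delta\le e^\epsilon-e^{-\epsilon}+2n\delta\le C\epsilon.$$
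Pinsker's inequality gives $\mathbb E[Y\mid o]\ge\frac12\sum_j\beta_j^2$. Hence
$$\mathbb E\sum_j\beta_j^2\le C\epsilon.\tag{10}$$

*Small biases.* Let $\kappa=\min\{1,\sqrt{L/(4n)}\}$ and $H=\{\sum_j\sigma_j\ge\kappa n\}$. Let $U$ be the uniform law on signs. The standard binomial estimate
$$2^{-n}\binom nl\ge\frac{e^{-n(2l/n-1)^2}}{n+1},$$
at $l=\lceil(1+\kappa)n/2\rceil$, gives $U(H)\ge e^{-8-2n\kappa^2}/(n+1)$. Consequently,
$$\delta/U(H)\le e^8(n+1)\sqrt\delta\le C\epsilon.$$

Put $\beta'_j=\min(\beta_j,\kappa/2)$. The event $H$ is increasing, so lowering the biases lowers its probability. By symmetry, $\mathbb E_U[\sigma_j\mid H]\ge\kappa$. Using Jensen's inequality and $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$,
$$\frac{\Pr_Z(H\mid o)}{U(H)}\ge\mathbb E_U\Big[\prod_j(1+\beta'_j\sigma_j)\,\Big|\,H\Big]\ge\exp\sum_j\big(\kappa\beta'_j-\beta_j'^2\big)\ge1+\frac\kappa2\sum_j\beta'_j.$$
Average over $o\sim P_Z$ and use $\Pr_Z(H)\le e^\epsilon U(H)+\delta$. This gives $\mathbb E\sum_j\beta'_j\le C\epsilon/\kappa$. Since $\beta_j\le\beta'_j+2\beta_j^2/\kappa$, combining with (10) yields $\mathbb E\sum_j\beta_j\le C\epsilon/\kappa$. ∎

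**Proof of Theorem 4(a).** Let $p,p'$ be the release densities of two neighbors. Where $p\ge p'$,
$$\sqrt p-\sqrt{p'}\le(e^{\epsilon/2}-1)\sqrt{p'}+\sqrt{(p-e^\epsilon p')_+},$$
and $\int(p-e^\epsilon p')_+\le\delta\le\epsilon^2$. The region $p<p'$ is symmetric. So Lemma 3 applies with $\eta=C\epsilon$.

Apply Lemma 4 to $B=\{j:j\sim i\}$, in both directions. Together with $\alpha_{ij}\le5$ and (6) for $p=1$, it gives
$$\mathcal I\le C\epsilon\big(1+\sqrt{N/(dL)}\big).$$
For $\epsilon\le c$, we conclude that $\mathcal E\ge c\big/\big(N(1+\epsilon\sqrt{N/(dL)})\big)$. ∎

**Proof of Theorem 4(b).** Let $m_0=\epsilon\sqrt{N/(dL)}\ge1$. Take $\nu=1/m_0$ and $\lambda=C_0m_0L/\epsilon^2$, with $C_0$ large. The error is at most $(1+C_0)/(Nm_0)$, as required. Both $h$ and $1/(\lambda\nu)$ are at most $V=\epsilon^2/(C_0L)$. The constants $C$ below do not depend on $C_0$.

Consider $Z$ and $Z^{-i}$ in either order, and draw the transcript from the first. The hypotheses give $L\ge1$ and $\ln(4N/\delta)\le CL$. By (8) and a union bound, with probability at least $1-\delta/2$,
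$$\max_j|\xi_j|\le h+\sqrt{2h\ln(4N/\delta)}\le C\sqrt{VL}\le1.$$
For such $o$, Lemma 1 gives $|\Lambda_i(Z)|\le C\sqrt{VL}$ and $\sum_{j\ne i}D_{ij}^2\le CV$.

We now bound the log-likelihood ratio of the transcript. By Lemma 2(a), the release and $A_i$ together contribute at most $C|\Lambda_i(Z)|$. Given $o$, the other reactions contribute independent terms, with absolute values at most $C|D_{ij}|$ and means at most $CD_{ij}^2$. By Hoeffding's inequality, their sum exceeds $CV+C\sqrt{VL}$ with conditional probability at most $\delta/2$.

The log-likelihood ratio is therefore at most $C\epsilon/\sqrt{C_0}\le\epsilon$, except with probability $\delta$. This implies closed-loop $(\epsilon,\delta)$-DP. ∎

**Proof of Corollary 2.** The lower bound is Theorem 4(a) with $L=\infty$. For the upper bound, let $\beta\le1/2$, and let each user publish an independent sign $Y_j$ with mean $\beta z_j$, or mean $0$ if the record is withheld. Take $o=(Y_j)_j$ and $\hat\mu=\sum_jY_j/(N\beta)$, so that $\mathcal E\le1/(N\beta^2)$.

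Here $\Lambda_j=\ln(1+\beta z_jY_j)$. Withholding record $i$ thus changes only the law of $(Y_i,A_i)$, which is independent of the rest of the transcript. By Lemma 2(a), the log-likelihood ratio is at most $C\beta$ in absolute value. Take $\beta=\epsilon/C$. ∎
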